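\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}

\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\one{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pp}[thm]{Proposition}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}

\providecommand{\keywords}[1]{{\small\noindent\textbf{\textit{Keywords---}} #1}}

\title{Nash equilibria of supermodular games with measurable payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We prove that a supermodular game with countably many players has a pure Nash equilibrium as soon as best responses exist, provided that each payoff is Borel measurable in the player's own strategy and each strategy set is a box, such as the Hilbert cube or an order interval of $L^p$ with $1\le p<\infty$. No semicontinuity is assumed, and the best responses need not have an increasing selection. The statement becomes false if one drops measurability, allows compact sublattices of the Hilbert cube, or passes to quasisupermodular games.
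\end{abstract}
\keywords{Supermodular games, Discontinuous games, Nash equilibrium, Baire category}

\section{Introduction}
The existence of pure Nash equilibria in supermodular games is due to Topkis \cite{Top79}, Vives \cite{Viv90}, and Milgrom and Roberts \cite{MR90}. Zhou \cite{Zho94} proves that the equilibria form a complete lattice. Milgrom and Shannon \cite{MS94} extend the existence theorem to quasisupermodular games, which are defined by ordinal conditions. In all these results, a payoff is upper semicontinuous in the player's own strategy, for a topology or for the order. This hypothesis serves two purposes. It makes the sets of best responses nonempty. It also gives them extremal elements, to which one applies Tarski's theorem \cite{Tar55}.

Following Prokopovych and Yannelis \cite{PY17}, Yu \cite[Theorem 6.11]{Yu24a} separates the two purposes. Best responses come from transfer weak upper continuity, which on a compact space is equivalent to the existence of a maximum \cite[Theorem 1]{TZ95}. Extremal best responses come from a one-sided order semicontinuity. One is led to ask whether the second hypothesis is needed: does a game with complementarities have an equilibrium whenever best responses exist?

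In finite dimension, the answer is yes. Kukushkin \cite{Kuk13} shows that an ascending correspondence with nonempty values in a sublattice of a finite product of chains has an increasing selection. In infinite dimension, monotonicity of the correspondence is not enough. By Duffus, Laflamme, Pouzet and Woodrow \cite[Main Theorem 1, Proposition 4.16]{DLPW}, every complete lattice containing a copy of the power set $\cP(\N)$ carries an ascending correspondence with nonempty values and no fixed point. This applies to $[0,1]^{\N}$ and to the usual lattices of measurable functions. The extensions of the Topkis--Zhou theorem to general lattices in \cite{Cal10,Sab23,Yu24b,Yu24c} retain a completeness property of the sets of best responses, or at least an extremal element.

Our main result gives a positive answer for supermodular games on the standard infinite-dimensional strategy sets. These are the \emph{boxes} of Definition \ref{df:box}. They include countable products of compact subsets of $\R$, order intervals of $L^p$ for $1\le p<\infty$, and measure algebras of probability spaces.

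\begin{thm*}
Consider a supermodular game with finitely or countably many players. Suppose that every strategy set is a box, and that every payoff is Borel measurable in the player's own strategy. If every player has a best response to every strategy profile, then there is a pure Nash equilibrium.
\end{thm*}

This is a special case of Theorem \ref{thm:main}, which also treats arbitrary $\sigma$-complete lattices. There, measurability is replaced by the requirement that payoffs converge along monotone sequences of own strategies, to any limit whatsoever. On $\sigma$-complete Boolean algebras, it suffices that payoffs be bounded. One may moreover add any number of players who have complete strategy lattices and increasing selections of best responses.

Under the hypotheses above, an increasing selection may not exist (Example \ref{eg:noselection}), so the usual reduction to Tarski's theorem is not available. Three hypotheses are shown to be indispensable, already for two players with bounded payoffs. Example \ref{eg:counter} shows that measurability cannot be dropped on the Hilbert cube, and that a box cannot be replaced by a compact convex sublattice of that cube. Theorem \ref{thm:quasi} shows that supermodular games cannot be replaced by quasisupermodular games. (That counterexample lives on a nonseparable box, or on the Hilbert cube under the continuum hypothesis.) Thus, without semicontinuity, cardinal and ordinal complementarities have different existence theorems. For instance, among the two-player games on $\cP(\N)$ with bounded payoffs and nonempty sets of best responses, every supermodular game has an equilibrium, whereas some quasisupermodular game has none.

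The proof has two parts. The first shows that a Borel supermodular function on a box, if bounded above, automatically has a weak continuity property (Theorem \ref{thm:auto}). It uses category arguments of the kind familiar for filters on $\N$ \cite{Tal80}. The closest earlier statement that we know is Lov\'asz's lemma \cite[Lemma 3.18]{Lov23} that bounded submodular set functions have bounded variation. The second part locates an equilibrium in a decreasing sequence of order intervals (Theorem \ref{thm:fixed}). The intervals are chosen by successive approximate optimizations, as in the ordering principle of Br\'ezis and Browder \cite{BB76}.

Section \ref{sec:box} introduces boxes. Section \ref{sec:ctu} studies supermodular functions along monotone sequences. Section \ref{sec:fixed} proves the fixed point theorem, which is applied to supermodular games in Section \ref{sec:game}. Section \ref{sec:quasi} deals with quasisupermodular games.

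\section{Boxes}\label{sec:box}
In Section \ref{sec:box}, we fix the terminology and describe the strategy sets. We write $\N=\{0,1,\dots\}$, and finite sets count as countable. The symbol $\one[P]$ is $1$ if $P$ holds and $0$ otherwise. The word ``increasing'' is used in the weak sense.

A lattice is \emph{$\sigma$-complete} if it has a least element $\bot$ and a largest element $\top$, and every countable subset has a supremum and an infimum. A real function $w$ on a lattice $L$ is \emph{supermodular} if
\[w(x)+w(y)\le w(x\wedge y)+w(x\vee y)\qquad(x,y\in L),\]
and \emph{submodular} if $-w$ is supermodular. For a poset $T$, a function $u:L\times T\to\R$ has \emph{increasing differences} if $u(y,\cdot)-u(x,\cdot)$ is increasing whenever $x\le y$.

Let $(\Omega,\Sigma,\mu)$ be a probability space. Consider the measurable functions $\Omega\to[0,1]$ up to equality almost everywhere, with the usual order and the distance $\int|x-y|\,d\mu$. Relations between functions or sets are understood up to null sets. For $D\in\Sigma$, let $x[D:y]$ be the function equal to $y$ on $D$ and to $x$ elsewhere.

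\begin{df}\label{df:box}
A \emph{box} is a nonempty set $B$ of such functions with the following properties.
\begin{enumerate}
\item The pointwise supremum and infimum of every sequence in $B$ lie in $B$.
\item For all $x,y\in B$ and $D\in\Sigma$, one has $x[D:y]\in B$.
\end{enumerate}
A function on $B$ is \emph{Borel} if it is Borel measurable for the above distance.
\end{df}

By the first property, the integral attains its maximum and its minimum on $B$. A maximizer is the largest element of $B$, and a minimizer is the least one. So a box is a $\sigma$-complete lattice.

\begin{eg}\label{eg:box}
Up to an order isomorphism that is also a homeomorphism, the following are boxes.
\begin{enumerate}
\item A countable product of nonempty compact subsets of $\R$, with the product topology. Rescale the factors, and give positive mass to every index. Examples are the Hilbert cube $[0,1]^{\N}$ and $\cP(\N)=\{0,1\}^{\N}$.
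\item An order interval $[a,b]$ of $L^p(\nu)$, where $1\le p<\infty$, with the norm topology. When $a\ne b$, use the map $x\mapsto(x-a)/(b-a)$ and the probability measure proportional to $(b-a)^p\nu$.
\item The set of measurable functions from $\Omega$ to a nonempty compact subset of $[0,1]$. For the subset $\{0,1\}$, this is the measure algebra of $\mu$.
\item A countable product of boxes. Take the disjoint union of the probability spaces, with positive weights.
\end{enumerate}
\end{eg}

We use the following standard facts; see \cite[Sections 8, 21]{Kec95}. A \emph{cylinder} of a product $\prod_{j\in\N}Z_j$ is a subset obtained by fixing the first $K$ coordinates, for some $K\in\N$.

\begin{ft}\label{ft:Baire}
Let $Z$ and $Z'$ be products of sequences of nonempty finite discrete sets.
\begin{enumerate}
\item The space $Z$ is not meager in itself.
\item If a subset of $Z$ is analytic or coanalytic (for instance, Borel) and is not meager, then it is comeager in some cylinder.
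\item A map $Z'\to Z$ that is a product of surjections between the factors is continuous and open. Hence the preimage of a comeager set is comeager.
\end{enumerate}
\end{ft}

\section{Continuity along monotone sequences}\label{sec:ctu}
Section \ref{sec:ctu} provides the two properties that take the place of semicontinuity in Section \ref{sec:fixed}. The first one is purely order-theoretic.

\begin{df}\label{df:reg}
A real function $w$ on a lattice is \emph{regulated} if $w(x_n)$ converges in $\R$ for every monotone sequence $(x_n)$.
\end{df}

The limit need not be related to the value of $w$ at the supremum or infimum of the sequence. A difference of two bounded increasing functions is regulated. So is a bounded function satisfying $w(y)\ge\min\{w(x),w(z)\}$ whenever $x\le y\le z$. Proposition \ref{pp:Boole} is a form of \cite[Lemma 3.18]{Lov23}, and we include the short proof.

\begin{pp}[Lov\'asz]\label{pp:Boole}
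A bounded supermodular function $w$ on a Boolean algebra is regulated.
\end{pp}
\begin{proof}
Let $x_0\le\dots\le x_m$, and let $P$ be the set of $k\ge1$ with $w(x_k)>w(x_{k-1})$. Let $e$ be the join of the elements $x_l\wedge\neg x_{l-1}$ for $l\in\{1,\dots,m\}\setminus P$, and put $y_k=x_k\vee e$. For $k\notin P$, one has $y_k=y_{k-1}$. For $k\in P$, one has $y_{k-1}\wedge x_k=x_{k-1}$ and $y_{k-1}\vee x_k=y_k$. Therefore
\[\sum_{k\in P}\bigl(w(x_k)-w(x_{k-1})\bigr)\le\sum_{k\in P}\bigl(w(y_k)-w(y_{k-1})\bigr)=w(y_m)-w(y_0).\]
As $w$ is bounded, the sums $\sum_k|w(x_k)-w(x_{k-1})|$ are bounded uniformly over all finite chains. So $w$ converges along monotone sequences.
\end{proof}

A Borel supermodular function on a box may not be regulated, since every function on the chain $[0,1]$ is supermodular. It does have a weaker property.

\begin{thm}\label{thm:auto}
Let $B$ be a box. Let $w:B\to\R$ be supermodular, Borel and bounded above. Let $p_0,q_0,p_1,q_1,\dots$ be a monotone sequence in $B$ with $\mu\{p_n\ne q_n\}\to0$. Then
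\[\limsup_{n\to\infty}\bigl(w(q_n)-w(p_n)\bigr)\le0.\]
\end{thm}

The proof needs two lemmas.

\begin{lm}\label{lm:bounded}
Let $B$ and $w$ be as in Theorem \ref{thm:auto}. Let $(\Omega_j)_{j\in\N}$ be a measurable partition of $\Omega$, and let $Z_j\subset B$ be nonempty finite sets. Let $X$ be the set of functions that agree on each $\Omega_j$ with some element of $Z_j$. Then $X\subset B$, and $w$ is bounded on $X$.
\end{lm}
\begin{proof}
Put $Z=\prod_jZ_j$, and define $\Phi:Z\to B$ by $\Phi(\zeta)=\sup_j\bot[\Omega_j:\zeta_j]$. This map is continuous, with image $X$. The function $\ell=\sup_Bw-w$ is nonnegative and submodular, so
\begin{equation}\label{eq:subadd}
\ell(x\vee y)\le\ell(x)+\ell(y),\qquad\ell(x\wedge y)\le\ell(x)+\ell(y).
\end{equation}
By Fact \ref{ft:Baire}, there is $c\in\N$ such that $G=\{\ell\circ\Phi\le c\}$ is comeager in a cylinder $Y$. Say that $Y$ fixes the coordinates $j<K$.

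Let $\zeta\in Y$. Let $W$ be the set of triples in $Y^3$ such that, for every $j$, at least two of the three $j$-th coordinates equal $\zeta_j$. Then $W$ is a product of finite sets, and each of the three projections $W\to Y$ is a product of surjections. By Fact \ref{ft:Baire}, some triple of $W$ has all its members in $G$. Their images $x_1,x_2,x_3$ under $\Phi$ satisfy
\[\Phi(\zeta)=(x_1\wedge x_2)\vee(x_1\wedge x_3)\vee(x_2\wedge x_3).\]
By \eqref{eq:subadd}, one gets $\ell\le6c$ on $\Phi(Y)$.

Put $D=\bigcup_{j<K}\Omega_j$. Every $x\in X$ agrees outside $D$ with some $x'\in\Phi(Y)$, and then
\[x=\bigl(x'\vee\bot[D:x]\bigr)\wedge\top[D:x].\]
As $x$ runs over $X$, there are only finitely many elements $\bot[D:x]$ and $\top[D:x]$. By \eqref{eq:subadd} again, $\ell$ is bounded on $X$.
\end{proof}

\begin{lm}\label{lm:split}
Let $\eta>0$. Let $g:\cP(\N)\to\R$ be a Borel function with $g(A\cup A')\le g(A)+g(A')$ for disjoint $A,A'$. Suppose that $g(\N)\ge3\eta$, and that $g(A)<\eta$ for every finite $A$. Then the sets that have a subset $A'$ with $g(A')\ge\eta$ form a comeager subset of $\cP(\N)$.
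\end{lm}
\begin{proof}
The collection $H$ of sets having no such subset is coanalytic. Suppose that it is not meager. Then it is comeager in a cylinder, which fixes the coordinates $j<K$, say. Switching all the coordinates $j\ge K$ is a homeomorphism $A\mapsto A^*$ of this cylinder. So there is $A$ with $A,A^*\in H$. The three sets $[0,K)$, $A\setminus[0,K)$ and $A^*\setminus[0,K)$ partition $\N$, and $g<\eta$ at each of them. This contradicts $g(\N)\ge3\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:auto}]
The map $x\mapsto1-x$ sends boxes to boxes, reverses the order and preserves supermodularity. So we may assume that the sequence is increasing. Suppose that the conclusion fails. After passing to a subsequence of the pairs $(p_n,q_n)$, there is $\eta>0$ with
\[w(q_n)-w(p_n)\ge3\eta\quad(n\in\N),\qquad\sum_n\mu\{p_n\ne q_n\}<\infty.\]
Put $T_0=\Omega$ and $T_n=\bigcup_{l\ge n}\{p_l\ne q_l\}$ for $n\ge1$. The sets $\Omega_j=T_j\setminus T_{j+1}$ partition $\Omega$ up to a null set, and $p_n=q_n$ on $\Omega_j$ when $j<n$.

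Apply Lemma \ref{lm:bounded} with $Z_j=\{\top,p_0,q_0,\dots,p_j,q_j\}$. For the resulting set $X$, the number $M=\sup_Xw-\inf_Xw$ is finite. Fix an integer $r\ge2$ with $r\eta/2>M$, and put $m=r^2$.

For $A\subset\N$, put $\Omega_A=\bigcup_{j\in A}\Omega_j$ and
\[g_n(A)=w(q_n)-w\bigl(q_n[\Omega_A:p_n]\bigr).\]
The function $g_n$ is Borel, because $A\mapsto q_n[\Omega_A:p_n]$ is continuous. It is subadditive on disjoint sets, because $w$ is supermodular. Moreover, $g_n(\N)\ge3\eta$ and $g_n(A)=g_n(A\setminus[0,n))$.

We claim that there are $n_1<\dots<n_m$ and pairwise disjoint sets $A_k\subset[n_k,\infty)$ with $g_{n_k}(A_k)\ge\eta$. Suppose first that for infinitely many $n$, there is a finite $A$ with $g_n(A)\ge\eta$. Then one chooses $n_k$ and a finite $A_k$ successively, with $n_{k+1}$ larger than $n_k$ and all elements of $A_k$. Otherwise, choose $n_1<\dots<n_m$ such that Lemma \ref{lm:split} applies to every $g_{n_k}$. For each $k$, the map
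\[\{1,\dots,m\}^{\N}\to\cP(\N),\qquad\kappa\mapsto\kappa^{-1}(k)\]
is a product of surjections. By Fact \ref{ft:Baire}, there is $\kappa$ such that every $\kappa^{-1}(k)$ has a subset $A_k$ with $g_{n_k}(A_k)\ge\eta$. Removing $[0,n_k)$ from $A_k$ proves the claim.

Write $D_k=\Omega_{A_k}$, $a_k=p_{n_k}$ and $b_k=q_{n_k}$. For $y\in B$ with $y\ge b_k$, the meet of $b_k$ and $y[D_k:a_k]$ is $b_k[D_k:a_k]$, and their join is $y[D_k:b_k]$. Hence
\begin{equation}\label{eq:gain}
w\bigl(y[D_k:b_k]\bigr)-w\bigl(y[D_k:a_k]\bigr)\ge g_{n_k}(A_k)\ge\eta.
\end{equation}

Start with $y=\top$, and run through $k=m,m-1,\dots,1$. At step $k$, replace $y$ by $y[D_k:a_k]$ if this lowers $w(y)$ by more than $\eta/2$, and leave $y$ unchanged otherwise. Since $A_k\subset[n_k,\infty)$, the element $y$ stays in $X$. Since $a_l\ge b_k$ for $l>k$, one has $y\ge b_k$ at the beginning of step $k$.

By the choice of $r$, there are at most $r-1$ replacements. So there is a set $Q$ of $r$ consecutive steps without replacement. Let $y$ be the current element during these steps, and put $y_k=y[D_k:b_k]$. By \eqref{eq:gain}, one has $w(y_k)\ge w(y)+\eta/2$ for $k\in Q$. The elements $y_k$ lie below $y$ and differ from $y$ on pairwise disjoint sets. Repeated use of supermodularity gives
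\[w\Bigl(\bigwedge_{k\in Q}y_k\Bigr)-w(y)\ge\sum_{k\in Q}\bigl(w(y_k)-w(y)\bigr)\ge r\eta/2>M.\]
Both $y$ and $\bigwedge_{k\in Q}y_k$ are in $X$, which contradicts the definition of $M$.
\end{proof}

\section{A fixed point theorem}\label{sec:fixed}
Throughout Section \ref{sec:fixed}, let $J$ be a countable set, let $L_i$ $(i\in J)$ be $\sigma$-complete lattices, and put $L=\prod_{i\in J}L_i$. For each $i$, let $u_i:L_i\times L\to\R$ be supermodular in the first variable and have increasing differences. We assume that
\[F_i(t):=\argmax_{a\in L_i}u_i(a,t)\]
is nonempty for every $t\in L$. We also assume that each $i\in J$ is assigned one of the following types.
\begin{itemize}
\item[(R)] The functions $u_i(\cdot,\bot)$ and $u_i(\cdot,\top)$ are regulated.
\item[(B)] The lattice $L_i$ is a box, with measure $\mu_i$, and these two functions are Borel.
\end{itemize}
Our aim is a fixed point of the correspondence $F=\prod_iF_i$.

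For $s\le t$ in $L$, $a\in F_i(s)$ and $b\in F_i(t)$, one has
\[0\le u_i(a,s)-u_i(a\wedge b,s)\le u_i(a\vee b,t)-u_i(b,t)\le0.\]
This gives Topkis's theorem \cite[Section 2.8]{Top98} that $F_i$ is \emph{ascending}:
\begin{equation}\label{eq:asc}
a\wedge b\in F_i(s),\qquad a\vee b\in F_i(t).
\end{equation}

\begin{df}\label{df:bracket}
An element $x\in L$ is a \emph{floor} if $a\vee x_i\in F_i(t)$ for every $i$, every $t\ge x$ and every $a\in F_i(t)$. An element $y\in L$ is a \emph{ceiling} if $a\wedge y_i\in F_i(t)$ for every $i$, every \emph{floor} $t\le y$ and every $a\in F_i(t)$. A \emph{bracket} is a pair $(x,y)$ of a floor and a ceiling with $x\le y$. A bracket $(x',y')$ \emph{refines} $(x,y)$ if $x\le x'$ and $y'\le y$.
\end{df}

The two notions are not dual, as a ceiling is tested against floors only. This will allow us to pass to the limit for ceilings first, and then for floors.

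\begin{lm}\label{lm:basic}\leavevmode
\begin{enumerate}
\item\label{it:lattice} The pair $(\bot,\top)$ is a bracket. The join of two floors is a floor, and the meet of two ceilings is a ceiling.
\item\label{it:up} If $t$ is a floor and $b\in F_i(t)$, then $(t_i\vee b,t_{-i})$ is a floor.
\item\label{it:down} If $y$ is a ceiling, $t\ge y$ and $b\in F_i(t)$, then $(y_i\wedge b,y_{-i})$ is a ceiling.
\item\label{it:fix} One has $z\in F(z)$ if and only if $z$ is both a floor and a ceiling.
\end{enumerate}
\end{lm}
\begin{proof}
Part \ref{it:lattice} is immediate from the definition. In Parts \ref{it:up} and \ref{it:down}, only the coordinate $i$ needs checking.

Let $s\ge(t_i\vee b,t_{-i})$ and $a\in F_i(s)$. Then $a\vee t_i\in F_i(s)$, so $a\vee t_i\vee b\in F_i(s)$ by \eqref{eq:asc}. This proves Part \ref{it:up}. Let $s\le(y_i\wedge b,y_{-i})$ be a floor and $a\in F_i(s)$. Then $a\wedge y_i\in F_i(s)$ and $s\le t$, so $a\wedge y_i\wedge b\in F_i(s)$ by \eqref{eq:asc}. This proves Part \ref{it:down}.

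By \eqref{eq:asc}, a fixed point is a floor and a ceiling. Conversely, let $z$ be both, and take $a\in F_i(z)$. Then $a\wedge z_i\in F_i(z)$, and hence $z_i=(a\wedge z_i)\vee z_i\in F_i(z)$.
\end{proof}

For $p,q\in L_i$, put $d_i(p,q)=0$ if $i$ has type (R), and $d_i(p,q)=\mu_i\{p\ne q\}$ if $i$ has type (B).

\begin{df}\label{df:settled}
Let $i\in J$ and $\varepsilon,\delta>0$. A bracket $(x,y)$ is \emph{$(i,\varepsilon,\delta)$-settled} if every refinement $(x',y')$ satisfies the following conditions.
\begin{itemize}
\item[(S1)] If $x_i\le p\le q\le x_i'$ and $d_i(p,q)\le\delta$, then $u_i(q,\top)-u_i(p,\top)\le\varepsilon$.
\item[(S2)] If $y_i\ge p\ge q\ge y_i'$ and $d_i(p,q)\le\delta$, then $u_i(q,\bot)-u_i(p,\bot)\le\varepsilon$.
\item[(S3)] If $i$ has type (B), then $\mu_i\{x_i<y_i,\ x_i'=y_i'\}\le\varepsilon$ and $\int(y_i-y_i')\,d\mu_i\le\varepsilon$.
\end{itemize}
\end{df}

A refinement of an $(i,\varepsilon,\delta)$-settled bracket is again $(i,\varepsilon,\delta)$-settled.

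\begin{lm}\label{lm:settle}
Let $i\in J$ and $\varepsilon>0$. Every bracket has a refinement that is $(i,\varepsilon,\delta)$-settled for some $\delta>0$.
\end{lm}
\begin{proof}
If $i$ has type (B), then both $\mu_i\{x_i=y_i\}$ and $-\int y_i\,d\mu_i$ are bounded and increase under refinement. Among the refinements of the given bracket, choose one for which their sum is within $\varepsilon$ of the supremum. Then (S3) holds for this bracket and for all its refinements. Call it $(x^0,y^0)$. If $i$ has type (R), let $(x^0,y^0)$ be the given bracket.

Suppose that no refinement of $(x^0,y^0)$ is $(i,\varepsilon,\delta)$-settled for any $\delta$. Inductively, choose a refinement $(x^{n+1},y^{n+1})$ of $(x^n,y^n)$ and a pair $p_n,q_n$ that violate (S1) or (S2) with $\delta=2^{-n}$.

Suppose that (S1) is violated for infinitely many $n$, and keep only these indices. Since $x_i^n\le p_n\le q_n\le x_i^{n+1}$, the pairs form an increasing sequence. They satisfy $d_i(p_n,q_n)\to0$ and $u_i(q_n,\top)-u_i(p_n,\top)>\varepsilon$. For type (R), this contradicts Definition \ref{df:reg}. For type (B), it contradicts Theorem \ref{thm:auto}, which applies because $u_i(\cdot,\top)$ attains its maximum. If (S2) is violated infinitely often, one gets the same contradiction from a decreasing sequence and the function $u_i(\cdot,\bot)$.
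\end{proof}

\begin{thm}\label{thm:fixed}
Under the assumptions of this section, for every bracket $(x,y)$ there is $z\in L$ with $x\le z\le y$ and $z\in F(z)$. In particular, $F$ has a fixed point.
\end{thm}
\begin{proof}
Apply Lemma \ref{lm:settle} in turn to the countably many pairs $(i,2^{-m})$. We obtain brackets $(x^n,y^n)$, starting from $(x,y)$ and each refining the previous one, with the following property. For every $i\in J$ and $\varepsilon>0$, there is $\delta>0$ such that $(x^n,y^n)$ is $(i,\varepsilon,\delta)$-settled for all large $n$.

Put $z=\inf_ny^n$. Then $x^n\le z\le y^n$ for all $n$. By Lemma \ref{lm:basic}, it suffices to prove that $z$ is a ceiling and a floor.

\medskip\noindent\emph{Step 1: $z$ is a ceiling.}
Let $t\le z$ be a floor, and let $a\in F_i(t)$. Since $y^n$ is a ceiling, $b_n:=a\wedge y_i^n$ lies in $F_i(t)$. By Lemma \ref{lm:basic}, the element
\[c^n:=x^n\vee(t_i\vee b_n,t_{-i})\]
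is a floor. It lies below $y^n$, so $(c^n,y^n)$ refines $(x^n,y^n)$. Put
\[p_n=x_i^n\vee(a\wedge z_i),\qquad q_n=x_i^n\vee b_n.\]
Then $x_i^n\le p_n\le q_n\le c_i^n$ and $b_n\vee p_n=q_n$. From $a\wedge z_i\le b_n\le a$ and $a\wedge z_i\le p_n\le z_i$, one gets $b_n\wedge p_n=a\wedge z_i$. Supermodularity and increasing differences give
\begin{equation}\label{eq:step1}
\begin{split}
\max u_i(\cdot,t)-u_i(a\wedge z_i,t)&=u_i(b_n,t)-u_i(b_n\wedge p_n,t)\\
&\le u_i(q_n,t)-u_i(p_n,t)\le u_i(q_n,\top)-u_i(p_n,\top).
\end{split}
\end{equation}

We check that $d_i(p_n,q_n)\to0$. Only type (B) needs an argument. One has
\[\{p_n\ne q_n\}\subset\{z_i<a<y_i^n\}\cup\{z_i<y_i^n\le a\}.\]
The measure of the first set tends to $0$, as $y_i^n$ decreases to $z_i$ almost everywhere. On the second set, $x_i^n<y_i^n$ and $c_i^n=y_i^n$. So its measure tends to $0$ by (S3).

Therefore, by (S1), for every $\varepsilon>0$ the right side of \eqref{eq:step1} is at most $\varepsilon$ for large $n$. The left side does not depend on $n$. Hence $a\wedge z_i\in F_i(t)$.

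\medskip\noindent\emph{Step 2: $z$ is a floor.}
Let $t\ge z$, and let $a\in F_i(t)$. Since $x^n$ is a floor, $b_n:=a\vee x_i^n$ lies in $F_i(t)$. Put $q_n=b_n\wedge z_i$. By Step 1 and Lemma \ref{lm:basic}, the element $(q_n,z_{-i})$ is a ceiling. It lies between $x^n$ and $y^n$, so $(x^n,(q_n,z_{-i}))$ refines $(x^n,y^n)$. As $b_n\vee z_i=a\vee z_i$, one has
\begin{equation}\label{eq:step2}
\begin{split}
\max u_i(\cdot,t)-u_i(a\vee z_i,t)&=u_i(b_n,t)-u_i(b_n\vee z_i,t)\\
&\le u_i(q_n,t)-u_i(z_i,t)\le u_i(q_n,\bot)-u_i(z_i,\bot).
\end{split}
\end{equation}

We check that $d_i(z_i,q_n)\to0$ for type (B). One has
\[\{q_n\ne z_i\}=\{a\le x_i^n<z_i\}\cup\{x_i^n<a<z_i\}.\]
On the first set, $x_i^n<y_i^n$ and $q_n=x_i^n$. So its measure tends to $0$ by (S3). The second set decreases with $n$; let $H$ be the intersection. On $H$, one has $q_n=a<z_i$ for all $n$. By (S3),
\[\int_H(z_i-a)\,d\mu_i\le\int(y_i^n-q_n)\,d\mu_i\longrightarrow0.\]
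Thus $H$ is null, and the measure of the second set also tends to $0$.

Apply (S2) with $p=z_i$ and $q=q_n$. For every $\varepsilon>0$, the right side of \eqref{eq:step2} is at most $\varepsilon$ for large $n$. Hence $a\vee z_i\in F_i(t)$.
\end{proof}

\section{Nash equilibria of supermodular games}\label{sec:game}
In Section \ref{sec:game}, we deduce the main theorem and examine its hypotheses.

Consider a game with a nonempty set $N$ of players, nonempty strategy lattices $S_i$, and payoffs $f_i:S\to\R$, where $S=\prod_{i\in N}S_i$. Put $S_{-i}=\prod_{j\ne i}S_j$. The set of \emph{best responses} of player $i$ to $x\in S$ is
\[R_i(x)=\argmax_{a\in S_i}f_i(a,x_{-i}).\]
A (pure) \emph{Nash equilibrium} is a profile $x$ with $x_i\in R_i(x)$ for all $i$. Let $E$ be the set of Nash equilibria.

\begin{df}
A player $i$ is \emph{supermodular} if $f_i(\cdot,x_{-i})$ is supermodular for every $x_{-i}$, and $f_i$ has increasing differences on $S_i\times S_{-i}$. The game is \emph{supermodular} if all its players are.
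\end{df}

\begin{thm}\label{thm:main}
Let $J\subset N$ be a countable set of supermodular players, such that $R_i(x)\ne\emptyset$ for all $i\in J$ and $x\in S$. Assume that each $i\in J$ satisfies one of the following conditions.
\begin{itemize}
\item[(a)] The lattice $S_i$ is a box, and $f_i(\cdot,x_{-i})$ is Borel for every $x_{-i}$.
\item[(b)] The lattice $S_i$ is $\sigma$-complete, and $f_i(\cdot,x_{-i})$ is regulated for every $x_{-i}$.
\item[(c)] The lattice $S_i$ is a $\sigma$-complete Boolean algebra, and $f_i(\cdot,x_{-i})$ is bounded for every $x_{-i}$.
\end{itemize}
For every $k\in N\setminus J$, assume that $S_k$ is complete and that $R_k$ has an increasing selection $r_k:S\to S_k$. Then $E$ is nonempty.
\end{thm}
\begin{proof}
Put $L=\prod_{i\in J}S_i$ and $L'=\prod_{k\notin J}S_k$. For $t\in L$, the map $y\mapsto r(t,y):=(r_k(t,y))_{k\notin J}$ is increasing on the complete lattice $L'$. By Tarski's theorem \cite{Tar55}, it has the least fixed point
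\[\sigma(t)=\inf\{y\in L':r(t,y)\le y\}.\]
This formula shows that $\sigma$ is increasing. For $i\in J$, define
\[u_i:S_i\times L\to\R,\qquad u_i(a,t)=f_i(a,t_{-i},\sigma(t)).\]
It is supermodular in $a$, has increasing differences, and attains its maximum in $a$. Condition (a) gives type (B), and Condition (b) gives type (R). By Proposition \ref{pp:Boole}, Condition (c) implies Condition (b). Theorem \ref{thm:fixed} yields $z\in L$ such that $z_i$ maximizes $u_i(\cdot,z)$ for every $i\in J$. Then $(z,\sigma(z))\in E$.
\end{proof}

The theorem of the introduction is the case where $J=N$ and all players satisfy (a).

\begin{rk}
The players outside $J$ may be of any of the kinds treated in \cite[Theorems 6.8, 6.11, 6.13]{Yu24a}, since the largest or the least best response of such a player is increasing. We do not know whether $J$ may be uncountable.
\end{rk}

Recall that a real function $w$ on a topological space is \emph{transfer weakly upper continuous} if every point that is not a maximizer has a neighborhood on which $w\le w(x')$ for some point $x'$. On a nonempty compact space, such a function attains its maximum \cite[Theorem 1]{TZ95}. So in the following setting, existence requires no order semicontinuity of the kind assumed in \cite[Theorem 6.11]{Yu24a}.

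\begin{cor}
Consider a supermodular game with countably many players, where each $S_i$ is a countable product of nonempty compact subsets of $\R$. If every $f_i(\cdot,x_{-i})$ is Borel and transfer weakly upper continuous for the product topology, then $E$ is nonempty.
\end{cor}

Theorem \ref{thm:fixed} also gives information on the order structure of $E$ and on comparative statics.

\begin{cor}\label{cor:structure}
Assume the hypotheses of Theorem \ref{thm:main} with $J=N$.
\begin{enumerate}
\item Let $A,A'$ be finite, possibly empty, subsets of $E$ with $e\le e'$ for all $e\in A$ and $e'\in A'$. Then some equilibrium lies above $A$ and below $A'$. In particular, $E$ is directed upwards and downwards.
\item Let $(f_i')$ be other payoffs on $S$ satisfying the same hypotheses, with equilibrium set $E'$. Suppose that each $f_i'-f_i$ is increasing in the strategy of player $i$. Then every element of $E$ lies below an element of $E'$, and every element of $E'$ lies above an element of $E$.
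\end{enumerate}
\end{cor}
\begin{proof}
By Lemma \ref{lm:basic}, the pair $(\sup A,\inf A')$ is a bracket. So the first part follows from Theorem \ref{thm:fixed}. For the second part, let $s\le t$, $a\in R_i(s)$ and $b\in R_i'(t)$. Then
\[0\le f_i(a,s_{-i})-f_i(a\wedge b,s_{-i})\le f_i'(a\vee b,t_{-i})-f_i'(b,t_{-i})\le0,\]
so $a\wedge b\in R_i(s)$ and $a\vee b\in R_i'(t)$. Hence every $e\in E$ is a floor for the second game, and every $e'\in E'$ is a ceiling for the first game. Apply Theorem \ref{thm:fixed} to $(e,\top)$ and to $(\bot,e')$.
\end{proof}

\begin{eg}
In Corollary \ref{cor:structure}, the poset $E$ may not be a lattice. Let $S_1=S_2=\{0,1\}$ and $S_3=[0,1]$. Put $f_1=f_2=0$ and $f_3(x)=(2x_1x_2-1)\one[x_3>0]$. The upper bounds in $E$ of the equilibria $(1,0,0)$ and $(0,1,0)$ are the points $(1,1,a)$ with $a>0$. None of them is the least.
\end{eg}

Example \ref{eg:noselection} shows that Theorem \ref{thm:main} covers games that are out of reach of increasing selections.

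\begin{eg}\label{eg:noselection}
Let $\Gamma$ be the countable tree of finite sequences of natural numbers, ordered by extension. Fix summable weights $c_s>0$ for $s\in\Gamma$. Let $\cC_s$ be the filter of subsets of $\Gamma$ that contain all but finitely many children of $s$. Let $I$ be the ideal of subsets of $\Gamma$ whose chains have uniformly bounded finite length. For $x,t\in\cP(\Gamma)$, put
\[f(x,t)=\sum_{s\in t}c_s\one[x\in\cC_s]-\one[t\text{ is a chain}]\cdot\one[x\notin I].\]
The indicator function of a filter or an ideal is supermodular. So $f$ is supermodular in $x$. It is also bounded and Borel, and it has increasing differences. Consider the two-player game on $\cP(\Gamma)$ with $f_1(x,y)=f(x,y)$ and $f_2(x,y)=f(y,x)$.

The upper bound $\sum_{s\in t}c_s$ of $f(\cdot,t)$ is always attained. If $t$ is not a chain, take $x=\Gamma$. If $t$ is a chain, extend it to an infinite branch $\beta$, and let $x$ consist of the children of nodes of $\beta$ that are not in $\beta$. This $x$ is an antichain, so it is optimal. Thus the game satisfies the hypotheses of Theorem \ref{thm:main} with $J=N$, under each of (a), (b) and (c).

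Suppose that $r$ is an increasing selection of $t\mapsto\argmax f(\cdot,t)$. For every $s$, the set $r(\{s\})$ contains a child of $s$. So there is a branch $\beta=\{s_0,s_1,\dots\}$ with $s_{n+1}\in r(\{s_n\})\subset r(\beta)$ for all $n$. Then $r(\beta)\notin I$, so $r(\beta)$ is not a best response to $\beta$. This is a contradiction.
\end{eg}

Example \ref{eg:counter} shows that neither half of Condition (a) can be omitted.

\begin{eg}\label{eg:counter}
Put $S_2=[1/3,2/3]$. Enumerate $\N\times\mathbb{Q}$ as $(k_n,r_n)_{n\in\N}$, and define
\[g:[0,1]^{\N}\to S_2,\qquad g(x)=\frac13+\sum_n3^{-n-2}\one[x_{k_n}>r_n].\]
The map $g$ is increasing, injective and Borel. Suppose that we are given a sublattice $S_1\subset[0,1]^{\N}$, a lattice homomorphism $\pi$ from $S_1$ onto a chain $C$, an increasing map $\lambda:C\to[0,1]$, and elements $c_r\in C$ for $r\in S_2$, such that
\begin{equation}\label{eq:diag}
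\lambda(c_r)=r\quad(r\in S_2),\qquad\pi(x)\ne c_{g(x)}\quad(x\in S_1).
\end{equation}
Define bounded payoffs on $S_1\times S_2$ by
\begin{align*}
f_1(x,r)&=-\bigl(\lambda(\pi(x))-r\bigr)^2-\one\bigl[\pi(x)\notin\{c_s:s\in S_2\}\bigr],\\
f_2(x,r)&=-\bigl(r-g(x)\bigr)^2.
\end{align*}
Every function of $\pi(x)$ is supermodular, because $C$ is a chain. Both payoffs have increasing differences. So the game is supermodular. The best responses of player $1$ to $r$ form the nonempty set $\pi^{-1}(c_r)$, and the best response of player $2$ to $x$ is $g(x)$. By \eqref{eq:diag}, there is no Nash equilibrium. We give two instances of these data.

\emph{A box with a nonmeasurable payoff.} Let $S_1=[0,1]^{\N}$. Let $\pi$ be the quotient map to the ultrapower $C$ of $[0,1]$ by a free ultrafilter on $\N$, and let $\lambda$ be the limit along this ultrafilter. For $r\in S_2$, the set $\lambda^{-1}(r)$ has at least two elements. As $g$ is injective, one can choose $c_r$ satisfying \eqref{eq:diag}. All the hypotheses of the theorem in the introduction hold, except the measurability of $f_1(\cdot,r)$.

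\emph{A compact sublattice with Borel payoffs.} Let $S_1$ be the set of increasing sequences in $[0,1]$. It is a compact convex sublattice of the Hilbert cube. Put
\[\pi(x)=\bigl(\lim_kx_k,\ \one[x\text{ is eventually constant}]\bigr).\]
Let $C$ be the image of $\pi$ with the lexicographic order, and let $\lambda$ be the first coordinate. If $\pi(x)\le\pi(y)$, then either $x_k\le y_k$ for all large $k$, or the two sequences have a common limit that neither attains. In both cases $\pi(x\wedge y)=\pi(x)$ and $\pi(x\vee y)=\pi(y)$. So $\pi$ is a homomorphism. The set
\[A=g\bigl(\{x\in S_1:\pi(x)=(g(x),1)\}\bigr)\]
is Borel, as an injective Borel image of a Borel set \cite[Section 15.A]{Kec95}. Put $c_r=(r,0)$ for $r\in A$, and $c_r=(r,1)$ for $r\in S_2\setminus A$. Then \eqref{eq:diag} holds by the injectivity of $g$, and both payoffs are Borel on $S_1\times S_2$.
\end{eg}

\section{Quasisupermodular games}\label{sec:quasi}
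The proof of Theorem \ref{thm:fixed} compares the sizes of payoff differences. Section \ref{sec:quasi} shows that ordinal comparisons cannot replace this.

We recall the conditions of \cite{MS94}. A function $w$ on a lattice is \emph{quasisupermodular} if $w(x)\ge w(x\wedge y)$ implies $w(x\vee y)\ge w(y)$, and likewise with strict inequalities. A function $f(x,t)$ has the \emph{single crossing property} if, for $x\le x'$ and $t\le t'$, the inequality $f(x',t)\ge f(x,t)$ implies $f(x',t')\ge f(x,t')$, and likewise with strict inequalities. A game is \emph{quasisupermodular} if each payoff is quasisupermodular in the player's own strategy and has the single crossing property on $S_i\times S_{-i}$.

Lemma \ref{lm:gap} builds on the idea of Davis \cite{Dav55}, also used in \cite[Lemma 3.15]{DLPW}, of moving every point toward a gap. Here this motion has to come from real-valued payoffs. As usual, $\omega_1$ is the first uncountable ordinal.

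\begin{lm}\label{lm:gap}
Let $B$ be a box, and let $\cC\subset B$ be a filter with $\bot\notin\cC$. Let $I_\alpha$ $(\alpha<\omega_1)$ be ideals of the box $L=B^{\N}$, each invariant under changes of finitely many coordinates. Suppose that every countable subfamily has a common point in $\cC^{\N}$, but that the whole family has none.

Then there is a two-player quasisupermodular game with $S_1=S_2=L$, in which best responses always exist and $E=\emptyset$. The payoffs are bounded, and regulated in the player's own strategy. If $\cC$ and all $I_\alpha$ are Borel, then they are also Borel in the player's own strategy.
\end{lm}
\begin{proof}
For $x\in L$, let $\gamma(x)$ be the least $k$ with $x_k\notin\cC$, with $\gamma(x)=\infty$ for $x\in\cC^{\N}$. One has $\gamma(x\wedge y)=\min\{\gamma(x),\gamma(y)\}$. For $t\in\cC^{\N}$, let $\rho(t)$ be the least $\alpha$ with $t\notin I_\alpha$. The map $\rho$ is decreasing. As $\rho(t)$ is countable, there are weights $c_{t,\alpha}>0$ for $\alpha\le\rho(t)$ with sum at most $1$. For $x,t\in L$, put
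\[G_t(x)=\min\{\gamma(x),\gamma(t)+1\},\qquad
H_t(x)=\begin{cases}\displaystyle\sum_{k>\gamma(t)}2^{-k-1}\int x_k\,d\mu&\gamma(t)<\infty,\\[2ex]
\displaystyle\sum_{\alpha\le\rho(t)}c_{t,\alpha}\one[x\notin I_\alpha]&\gamma(t)=\infty.\end{cases}\]
The function $G_t$ preserves meets, so it is increasing. The function $H_t:L\to[0,1]$ is increasing and submodular. Define
\[f(x,t)=\begin{cases}-2^{-G_t(x)}\bigl(2+H_t(x)\bigr)&G_t(x)<\infty,\\1-H_t(x)&G_t(x)=\infty.\end{cases}\]
A larger value of $G_t$ gives a strictly larger payoff. For equal values of $G_t$, a smaller value of $H_t$ gives a strictly larger payoff. Consider the game with $f_1(x,y)=f(x,y)$ and $f_2(x,y)=f(y,x)$.

Boundedness and the assertion on measurability are clear. Along a monotone sequence, $H_t$ converges, and $G_t$ is either eventually constant or tends to infinity through finite values. In both cases $f(\cdot,t)$ converges. So it is regulated.

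We check quasisupermodularity. If $G_t(x)>G_t(x\wedge y)$, then $G_t(y)<G_t(x)\le G_t(x\vee y)$, so $f(x\vee y,t)>f(y,t)$. Otherwise $f(x,t)\le f(x\wedge y,t)$, and equality forces $H_t(x)=H_t(x\wedge y)$. As $H_t$ is increasing and submodular, this gives $H_t(x\vee y)=H_t(y)$. Hence $f(x\vee y,t)\ge f(y,t)$.

We check the single crossing property. Let $x\le x'$ and $t\le t'$, so that $\gamma(t)\le\gamma(t')$. If $G_t(x')>G_t(x)$, then $G_{t'}(x')>G_{t'}(x)$, so $f(x',t')>f(x,t')$. Otherwise $f(x',t)\le f(x,t)$, and equality forces $H_t(x')=H_t(x)$. When $\gamma(t)<\infty$, this means $x_k=x_k'$ for all $k>\gamma(t)$. When $\gamma(t)=\infty$, it means that $x$ and $x'$ belong to the same ideals $I_\alpha$ with $\alpha\le\rho(t)$, and one has $\rho(t')\le\rho(t)$. In both cases $H_{t'}(x')=H_{t'}(x)$. Hence $f(x',t')\ge f(x,t')$.

If $\gamma(t)=n<\infty$, the best responses to $t$ are the $x$ with $x_k\in\cC$ for $k\le n$ and $x_k=\bot$ for $k>n$. They satisfy $\gamma(x)=\gamma(t)+1$. If $\gamma(t)=\infty$, the best responses form the nonempty set $\cC^{\N}\cap\bigcap_{\alpha\le\rho(t)}I_\alpha$. They satisfy $\gamma(x)=\infty$ and $\rho(x)>\rho(t)$. So two strategies are never best responses to each other.
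\end{proof}

\begin{thm}\label{thm:quasi}
In each of the following cases, there is a two-player quasisupermodular game with bounded real payoffs, regulated in the player's own strategy, in which best responses always exist but no Nash equilibrium does.
\begin{enumerate}
\item\label{it:PN} Both strategy sets are $\cP(\N)$.
\item\label{it:malg} Both strategy sets are the measure algebra of a suitable nonseparable probability space, and the payoffs are Borel in the player's own strategy.
\item\label{it:CH} The continuum hypothesis holds, both strategy sets are $[0,1]^{\N}$, and the payoffs are Borel in the player's own strategy.
\end{enumerate}
\end{thm}
\begin{proof}
We apply Lemma \ref{lm:gap}. In Case \ref{it:PN}, let $B=\cP(\N)$, and let $(e_\alpha)_{\alpha<\omega_1}$ be an independent family of subsets of $\N$ \cite[Chapter 7]{Jec03}. Then $B^{\N}$ is isomorphic to $\cP(\N)$. In Case \ref{it:malg}, let $B$ be the measure algebra of fair coin tossing on $\{0,1\}^{\omega_1}$, and let $e_\alpha$ be the event that the coordinate $\alpha$ equals $1$. Then $B^{\N}$ is again a measure algebra.

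In both cases, write $e_A=\bigwedge_{\alpha\in A}e_\alpha$ for finite $A\subset\omega_1$. By independence, $e_A\not\le e_\alpha$ whenever $\alpha\notin A$. Let $\cC$ be the filter of elements lying above some $e_A$, and put
\[I_\alpha=\{x\in B^{\N}:x_k\le e_\alpha\text{ for all large }k\}.\]
Given $\alpha_0,\alpha_1,\dots$, the sequence $x_k=e_{\{\alpha_0,\dots,\alpha_k\}}$ lies in $\cC^{\N}$ and in every $I_{\alpha_n}$. On the other hand, if $x_k\ge e_{A_k}$ for all $k$, then $x\notin I_\alpha$ for every $\alpha$ outside the countable set $\bigcup_kA_k$. So Lemma \ref{lm:gap} applies.

The ideals $I_\alpha$ are Borel. To finish Case \ref{it:malg}, it suffices to show that for every $m$, the set $\cC_m$ of elements lying above some $e_A$ with $|A|=m$ is closed. Let $b_j\to b$, with $b_j\ge e_{A_j}$ and $|A_j|=m$. By the $\Delta$-system lemma for sets of a fixed finite size, we may assume that $A_j\cap A_l$ is the same set $A$ for all $j\ne l$. Approximating $b$ by events that depend on finitely many coordinates, one gets
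\[2^{|A|-m}\mu(e_A\setminus b)=\lim_j\mu(e_{A_j}\setminus b)\le\lim_j\mu(b_j\setminus b)=0.\]
Hence $b\ge e_A\ge e_{A_0}$, and $b\in\cC_m$.

In Case \ref{it:CH}, let $B=[0,1]$ and $\cC=(0,1]$. Enumerate $\cC^{\N}$ as $(h^\alpha)_{\alpha<\omega_1}$, and let $I_\alpha$ be the Borel ideal of all $x$ with $x_k\le h_k^\alpha/2$ for large $k$. Then $h^\alpha\notin I_\alpha$. Given $\alpha_0,\alpha_1,\dots$, the sequence $x_k=\min_{n\le k}h_k^{\alpha_n}/2$ lies in $\cC^{\N}$ and in every $I_{\alpha_n}$. So Lemma \ref{lm:gap} applies again.
\end{proof}

\begin{rk}
By Cases \ref{it:PN} and \ref{it:malg}, Theorem \ref{thm:main} fails for quasisupermodular games under each of Conditions (a), (b) and (c), with no additional set-theoretic assumption. Case \ref{it:PN} also shows that the one-sided semicontinuity in \cite[Theorem 6.11]{Yu24a} cannot simply be deleted, even if one asks only for existence. We do not know whether Case \ref{it:CH} can be obtained in ZFC alone.
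\end{rk}

\end{document}
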